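# ARCSINE LAWS FOR LÉVY BANDITS: RANK STRATEGIES WITH SYMMETRIC DRIVERS

Claude

*Autonomous unpublished manuscript*

Take $d$ independent copies of a Lévy process $X$, all starting from $0$, and let only the copy that is currently $p$th largest evolve. For $p=1$ this is an optimally controlled Lévy bandit with identical arms. We show that if $X$ is symmetric and not compound Poisson, then the fraction of $[0,t]$ during which the engaged arm is positive has the beta law with parameters $(d+1-p)/2$ and $p/2$. This law depends neither on $X$ nor on $t$. Behind it lies an extension of Sparre Andersen's theorem to $d$ competing walks. The extension gives an explicit product formula, valid for exchangeable, sign-invariant steps none of whose signed sums vanishes. We also prove that the strategy exists and is unique whenever $0$ is regular for both half-lines. Within that class, the beta laws for $p=1$ and all $d$ characterize symmetry.

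*AMS 2020 subject classifications.* 60G51, 60G50, 60G40, 60C05.

*Key words and phrases.* Lévy processes, multi-armed bandits, arcsine law, Sparre Andersen theorem, perturbed Brownian motion, optional increasing path.

## 1. Introduction

In a Lévy bandit, time is divided among independent Lévy processes, called arms, and an arm is frozen while it receives none. Kaspi and Mandelbaum [10] solved the discounted control problem for such bandits. When the arms have the same law and the same increasing reward function, it is optimal to follow the leader, that is, to engage the arm whose state is highest. Suppose that all the arms start from $0$. What fraction of its time does this strategy spend on an arm that is better than it was at the start?

We answer this question for symmetric drivers that are not compound Poisson, and the answer does not depend on the driver. With $d$ arms, the fraction has the $\mathrm{Beta}(d/2,1/2)$ law at every fixed time. A law of the same kind holds for the strategy that engages the arm of any prescribed rank. For example, if one always runs the middle of three arms, the fraction is uniformly distributed. Sections 2 and 3 state the problem and the results, which include an exact formula for random walks and a converse. Section 4 constructs the strategies, Section 5 contains the calculations, and Sections 6 and 7 complete the proofs.

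Two special cases are known.

- **One arm.** Here we recover Lévy's arcsine law [11], which extends to symmetric walks and Lévy processes through the work of Sparre Andersen [15]; see also [1, 7].
- **Brownian arms.** Here the state of the engaged arm is a perturbed Brownian motion (Section 5.4). For the leader this can be read from the path decomposition in [10, 12]. For the middle of three arms the connection is due to Jacka, Warren and Windridge [9], who also constructed that strategy for diffusions. The beta laws of perturbed Brownian motions were found by Petit [13] and by Carmona, Petit and Yor [3, 4]; see also Chaumont and Doney [5]. Those results allow noninteger parameters, which ours do not.

We know of no earlier occupation law for several arms with jumps. The Brownian arguments use scaling and the independence of the positive and negative parts of the path, and neither is available in general. The decomposition in Theorem 5.2 of [10] is not available either, since downward jumps pull the lower envelopes of the arms apart.

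Our proof is combinatorial. Its main observation is that if an arm has just returned to its starting point, then its path can be reversed without changing the time that any arm has received. This comes from a pathwise description of rank strategies, which extends the synchronization of lower envelopes in [12] and resembles the abelian property of [6]. We combine it with a classical device from the fluctuation theory of a single walk (see [8]): deform the step sizes, and pair off the arrangements that are affected.

## 2. Problem formulation

Let $X$ be a real Lévy process with $X_0=0$, whose paths are right-continuous with left limits. Let $X^1,\dots,X^d$ be independent copies of $X$. For $s\in\mathbb R_+^d$, let $\mathscr F_s$ be the completed $\sigma$-field generated by $X^k_u$, $u\le s_k$, $1\le k\le d$. As in [10], a *strategy* is a nondecreasing $\mathbb R_+^d$-valued process $T$ such that

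$$T_1(t)+\dots+T_d(t)=t,\qquad \{T(t)\le s\}\in\mathscr F_s,\qquad t\ge0,\ s\in\mathbb R_+^d .$$

Each $T_k$ is then Lipschitz continuous.

Fix $p\in\{1,\dots,d\}$ and put

$$q=d+1-p .$$

Let $Y(t)$ be the $p$th largest, or equivalently the $q$th smallest, of the states $X^k_{T_k(t)}$. We say that $T$ *follows rank $p$* if almost surely, for each $k$,

$$X^k_{T_k(t)}=Y(t)\qquad\text{for $dT_k$-almost every } t. \tag{2.1}$$

If the arms share a strictly increasing reward function, the index strategies of [10] follow rank $1$. We seek the law of the *occupation time*

$$A(t)=\int_0^t 1_{\{Y(u)>0\}}\,du .$$

Call $X$ *symmetric* if $-X$ has the law of $X$. Call it *regular* if almost surely it enters both $(0,\infty)$ and $(-\infty,0)$ immediately. The law of $X_u$, $u>0$, has no atoms unless $X$ is a compound Poisson process plus a drift ([14], Theorem 27.4). We count the zero process as compound Poisson. In particular, $X_u$ has no atoms when $X$ is regular. If $X$ is symmetric and not compound Poisson, then $P\{X_u>0\}=1/2$, so $X$ is regular by Blumenthal's zero–one law.

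The problem has a discrete counterpart. Given numbers $\xi=(\xi_1,\dots,\xi_n)$, start $d$ arms from $0$ and *deal* the steps in turn. Thus $\xi_m$ is added to the arm that is $p$th largest at that moment, and among tied arms the smaller label ranks higher. Let $Y_m$ be the $p$th largest state after $m$ steps, and set

$$W_m=Y_{m-1}+\xi_m,\qquad A_n=A_n(\xi)=\#\{1\le m\le n: W_m>0\}.$$

So $A_n$ counts the steps that leave the moved arm positive. The ordered list of states does not depend on how ties are broken, and sorting is continuous. Hence $Y_m$ and $W_m$ are continuous functions of $\xi$.

We call $\xi$ *generic* if $\sum_m \epsilon_m\xi_m\ne0$ for every nonzero $\epsilon\in\{-1,0,1\}^n$.

## 3. Solution

Below, $\Gamma$ and $B$ denote the gamma and beta functions.

**THEOREM 3.1 (Beta law).** *Suppose that $X$ is symmetric and not compound Poisson. Then there is an almost surely unique strategy that follows rank $p$. Under it, for every $t>0$,*

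$$P\{A(t)/t\in dy\}=\frac{y^{q/2-1}(1-y)^{p/2-1}}{B(q/2,\,p/2)}\,dy,\qquad 0<y<1. \tag{3.1}$$

Compound Poisson drivers must be excluded, because for them $A(t)$ has an atom at $0$.

The theorem is the limit of an exact statement about finitely many steps. For integers $h,l\ge0$, write

$$p'=p\wedge(h+1),\quad q'=q\wedge(l+1),\quad i=h+1-p',\quad j=l+1-q',\quad z=p'+q'-1, \tag{3.2}$$

and define

$$\pi(h,l)=\frac{\Gamma\big(i+\frac z2\big)\,\Gamma\big(j+\frac z2\big)\,\Gamma\big(i+j+\frac{z+1}2\big)}{B\big(\frac{q'}2,\frac{p'}2\big)\,\Gamma\big(i+\frac{p'+1}2\big)\,\Gamma\big(j+\frac{q'+1}2\big)\,(h+l)!}. \tag{3.3}$$

**THEOREM 3.2 (Discrete law).** *Suppose that $\xi=(\xi_1,\dots,\xi_n)$ is almost surely generic, and that its law is invariant under permutations and sign changes of the coordinates. Then*

$$P\{A_n=h\}=\pi(h,n-h),\qquad h=0,\dots,n .$$

*In particular, this holds for independent steps with a common symmetric law that has no atoms.*

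For the leader, (3.1) implies

$$E\int_0^\infty\beta e^{-\beta t}\,dA(t)=\frac d{d+1},\qquad\beta>0. \tag{3.4}$$

These means alone force symmetry.

**THEOREM 3.3 (Converse).** *Suppose that $X$ is regular and $p=1$. If the equality in (3.4) holds for one $\beta>0$ and every $d\ge1$, then $X$ is symmetric.*

Existence and uniqueness of the strategy are proved for every regular $X$ in Theorem 4.3. Theorem 3.2 is proved in Section 6, where we first show that the law of $A_n$ does not depend on the sizes of the steps, and then compute it by making one step very small. Formula (3.1) and Theorem 3.3 are proved in Section 7.

## 4. Rank strategies

### 4.1. Balanced points

This subsection is deterministic. Let $x^1,\dots,x^d$ be right-continuous functions on $[0,\infty)$ with left limits, and with arbitrary initial values. Their envelopes are

$$\overline x^k_u=\sup_{v\le u}x^k_v,\qquad \underline x^k_u=\inf_{v\le u}x^k_v .$$

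Let $L_k$ be the set of values that $\overline x^k$ or $\underline x^k$ keeps throughout some nonempty open interval. Call the paths *separated* if $L_1,\dots,L_d$ are pairwise disjoint.

We shall repeatedly use the following fact, together with its mirror image for lower envelopes.

$(*)$ *Suppose that $x^k\le b$ on $[0,v)$ and that $\overline x^k_u\ge b$ for some $u\le v$. Then $b\in L_k$, unless $u=v$ and $x^k_v\ge b$.*

Indeed, if $u<v$, the upper envelope equals $b$ on $(u,v)$. If $u=v$ and $x^k_v<b$, then by right-continuity it equals $b$ just to the right of $v$.

A point $s\in\mathbb R_+^d$ is *balanced* if there is an interval $[a,b]$, $a\le b$, with the following two properties.

**(B1)** $a\le x^k_u\le b$ for every $k$ and every $u<s_k$.

**(B2)** The sets $U=\{k:\overline x^k_{s_k}\ge b\}$ and $D=\{k:\underline x^k_{s_k}\le a\}$ satisfy
$$|U|\ge p,\qquad |D|\ge q,\qquad U\cup D=\{1,\dots,d\}.$$

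The definition is unchanged if the paths are reflected and $p$ is exchanged with $q$.

**LEMMA 4.1.** *If the paths are separated, then any two balanced points are comparable in the coordinatewise order. Hence at most one balanced point has a given sum of coordinates.*

PROOF. Let $s$ and $s'$ be balanced, with data $[a,b],U,D$ and $[a',b'],U',D'$. Since $p+q>d$, both $D\cap U'$ and $U\cap D'$ are nonempty.

We first show that the two intervals are nested. If they are not, we may assume that $a<a'$ and $b<b'$. Take $k\in D\cap U'$.

- If $s_k<s'_k$, then (B1) gives $\underline x^k_{s_k}\ge a'>a$, contrary to $k\in D$.
- If $s'_k<s_k$, then (B1) gives $\overline x^k_{s'_k}\le b<b'$, contrary to $k\in U'$.
- If $s_k=s'_k$, then $a'\le x^k\le b$ before $s_k$. Hence $x^k_{s_k}\le a$ and $x^k_{s_k}\ge b'$, which is impossible.

We may therefore assume that $[a,b]\subset[a',b']$. If $s\le s'$, there is nothing to prove. Suppose that $s_j>s'_j$ for some $j$. We show that then $s\ge s'$.

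By (B2) and reflection, we may assume that $j\in U'$. Since $x^j\le b$ on $[0,s_j)$, it follows that $b'=b\in L_j$. Take $k\in U\cap D'$. We claim that

$$s_k\ge s'_k\qquad\text{and}\qquad a'=a\in L_j\cup L_k. \tag{4.1}$$

If $k=j$, this follows by the argument just used for $b$. If $k\ne j$, then $b\notin L_k$. Applying $(*)$ with $u=s_k$ and $v=s_k\vee s'_k$ gives $s_k\ge s'_k$ and $x^k_{s_k}\ge b$. Thus $x^k\ge a$ on the closed interval $[0,s_k]$, while $\underline x^k_{s'_k}\le a'\le a$. So $a'=a$. Now either $a=b\in L_j$, or $x^k_{s_k}>a$ and the mirror image of $(*)$ gives $a\in L_k$. This proves (4.1).

The two intervals are therefore equal, and both endpoints lie in $L_j\cup L_k$. Suppose that $s_i<s'_i$ for some $i$. Since $i\in U\cup D$, fact $(*)$ places one of the endpoints in $L_i$. Separation then forces $i\in\{j,k\}$, a contradiction. □

### 4.2. Discrete time

Let $x^k_0,x^k_1,\dots$ be real sequences, which we identify with the step functions $u\mapsto x^k_{\lfloor u\rfloor}$. The *rank rule* produces vectors of counts $c(m)$, starting from $c(0)=0$. At time $m$, rank the current values $x^k_{c_k(m)}$ in decreasing order, breaking ties by label. The $p$th arm is *active*, and $Y_m$ denotes its value. Increasing its count by one gives $c(m+1)$. Put

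$$a_m=\min_{0\le r\le m}Y_r,\qquad b_m=\max_{0\le r\le m}Y_r .$$

**LEMMA 4.2.** *At time $m$, the $p-1$ arms ranked above the active arm have values at least $b_m$, and the $q-1$ arms ranked below it have values at most $a_m$. The point $c(m)$ is balanced, with interval $[a_m,b_m]$.*

PROOF. The arms ranked above the active one do not move at the next step. So if $p>1$, the $(p-1)$st largest value never decreases. It always dominates $Y_m$, and therefore it dominates $b_m$. The lower arms are treated in the same way.

Every past value of an arm is one of $Y_0,\dots,Y_{m-1}$, which gives (B1). At a time when $Y$ equalled $b_m$, there were $p$ arms at or above $b_m$. Hence $|U|\ge p$, and similarly $|D|\ge q$.

The inactive arms belong to $U\cup D$ by the first assertion. So does the active arm if $Y_m\in\{a_m,b_m\}$. Otherwise $m\ge1$ and the interval is the same as at time $m-1$. The same arm was active then, because the others were outside the open interval and have not moved. Induction on $m$ completes the proof. □

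### 4.3. Continuous time

For $\delta>0$, apply the rank rule to the sequences $X^k_0,X^k_\delta,X^k_{2\delta},\dots$, and put $T^\delta(t)=\delta\,c(\lfloor t/\delta\rfloor)$.

**THEOREM 4.3.** *Suppose that $X$ is regular. Then there is an almost surely unique strategy $T$ that follows rank $p$. Almost surely, for every $t$, the point $T(t)$ is the only balanced point with coordinate sum $t$, and $T^\delta(t)\to T(t)$ as $\delta\downarrow0$.*

PROOF. *Typical paths.* For $u>0$, the law of $\overline X_u$ has no atoms. Regularity excludes an atom at $0$. For $y>0$ and $0<\varepsilon<u$,

$$P\{\overline X_u=y\}\le P\{\overline X_\varepsilon\ge y\}+P\Big\{X_\varepsilon+\sup_{\varepsilon\le v\le u}(X_v-X_\varepsilon)=y\Big\}.$$

The last term is zero, since $X_\varepsilon$ has no atoms and is independent of the supremum. The first term on the right tends to zero with $\varepsilon$. The same argument applies to $\underline X_u$.

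Each element of $L_k$ is the value of an envelope of $X^k$ at a positive rational time. By independence, the paths are almost surely separated.

By time reversal, $\overline X_u-X_u$ has the law of $-\underline X_u$, and $X_u-\underline X_u$ has the law of $\overline X_u$. Fubini's theorem now shows that almost surely, for each $k$ and Lebesgue-almost every $u$,

$$\underline X^k_u<X^k_u<\overline X^k_u\qquad\text{and}\qquad X^k_u\ne0. \tag{4.2}$$

We work with paths that have these properties.

*Construction.* Fix $t$, and let $s$ be a limit point of $T^\delta(t)$ as $\delta\downarrow0$. Along a subsequence, the sets $U,D$ given by Lemma 4.2 are constant, and the corresponding intervals converge to some $[a,b]$.

If $u<s_k$, then eventually $\delta\lceil u/\delta\rceil<T^\delta_k(t)$, so $X^k_u\in[a,b]$ by right-continuity. If $k\in U$, then $\overline X^k_{s_k}\ge b$, because the upper envelope is nondecreasing and right-continuous. Likewise $\underline X^k_{s_k}\le a$ for $k\in D$. Thus $s$ is balanced, and its coordinate sum is $t$.

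By Lemma 4.1 there is only one such point, which we call $T(t)$. It follows that $T^\delta(t)\to T(t)$, and the same lemma shows that $T$ is nondecreasing.

The inequality $T(t)\le s$ holds exactly when the box $[0,s]$ contains a balanced point with sum $t$. This condition involves only the paths up to $s$. By measurable projection, it defines an event in the complete $\sigma$-field $\mathscr F_s$. Hence $T$ is a strategy.

*The rank condition.* Suppose that $u=T_k(t)$ satisfies (4.2), and let $[a,b],U,D$ be data for $T(t)$. Then $a<X^k_u<b$ by (B1). By $(*)$ and separation, at most one arm in $U$ has a current state below $b$. So at least $p-1$ arms are at or above $b$, and similarly at least $q-1$ are at or below $a$. Arm $k$ therefore has rank $p$. The image of the measure $dT_k$ under $T_k$ is Lebesgue measure on the range of $T_k$, and (2.1) follows.

*Uniqueness.* Now let $T$ be any strategy that satisfies (2.1). Fix $t$, put $s=T(t)$, and let $a$ and $b$ be the infimum and supremum of $Y$ on $[0,t]$. It suffices to show that $s$ is balanced, with interval $[a,b]$.

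By (2.1), $X^k_u\in[a,b]$ for almost every $u<s_k$. Right-continuity gives (B1).

If $a=b$, then both equal $Y(0)=0$ and (B2) is trivial. Suppose that $a<b$. Choose times $t_n,t'_n\le t$ with $Y(t_n)\to b$ and $Y(t'_n)\to a$. Passing to a subsequence, and reflecting if necessary, we may assume that for all $n$:

- $t_n<t'_n$;
- a fixed set $U_0$ of $p$ arms is at or above $Y(t_n)$ at time $t_n$;
- a fixed set $D_0$ of $q$ arms is at or below $Y(t'_n)$ at time $t'_n$.

Then $U_0\subset U$ and $D_0\subset D$.

We claim that $b\in L_k$ for each $k\in U_0\cap D_0$. Otherwise $(*)$ gives $X^k_{s_k}\ge b$, and $\overline X^k_u<b$ for every $u<s_k$. The second fact forces $T_k(t_n)\to s_k$. The first forces $T_k(t_n)\le T_k(t'_n)<s_k$ for large $n$. The states of arm $k$ at times $t_n$ and $t'_n$ then both converge to the left limit $X^k_{s_k-}$. That limit would be at least $b$ and at most $a$, which proves the claim.

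By separation, $|U_0\cap D_0|\le1$. Hence $|U_0\cup D_0|\ge p+q-1=d$, and (B2) holds. □

## 5. Calculations

### 5.1. An urn

In the notation (3.2), we have $i=(h-p+1)^+$, $j=(l-q+1)^+$ and $i+j+z=h+l+1$. Consider the Markov chain that starts from $(0,0)$ and has the transitions

$$(h,l)\to(h+1,l)\ \text{ with probability }\frac{i+z/2}{h+l+1},\qquad (h,l)\to(h,l+1)\ \text{ with probability }\frac{j+z/2}{h+l+1}. \tag{5.1}$$

**LEMMA 5.1.** *The chain visits $(h,l)$ with probability $\pi(h,l)$.*

PROOF. We have $\pi(0,0)=1$. Fix $(h,l)$ with $n=h+l\ge1$. It suffices to show that $\pi(h-1,l)$, multiplied by the probability of a move from $(h-1,l)$ to $(h,l)$, equals

$$\frac{i+(p'-1)/2}{i+j+(z-1)/2}\;\pi(h,l). \tag{5.2}$$

Indeed, the contribution of $(h,l-1)$ is then the same expression with numerator $j+(q'-1)/2$, and the two contributions add up to $\pi(h,l)$.

If $h=0$, there is no contribution, and (5.2) vanishes.

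If $i\ge1$, lowering $h$ lowers $i$ and leaves $p'$ and $z$ unchanged. The move has probability $(i-1+z/2)/n$, and (3.3) gives

$$\frac{\pi(h-1,l)}{\pi(h,l)}=\frac{n\,\big(i+\frac{p'-1}2\big)}{\big(i-1+\frac z2\big)\big(i+j+\frac{z-1}2\big)} .$$

If $i=0$ and $h\ge1$, lowering $h$ lowers both $p'$ and $z$ by one. The move has probability $(z-1)/(2n)$, and (3.3) gives

$$\frac{\pi(h-1,l)}{\pi(h,l)}=\frac{n\,\frac{p'-1}2}{\frac{z-1}2\big(j+\frac{z-1}2\big)} .$$

In both cases (5.2) follows. □

### 5.2. The limit

Let $0<y<1$, $h=\lfloor ny\rfloor$ and $l=n-h$. For large $n$ we have $p'=p$, $q'=q$ and $z=d$. Since $\Gamma(x+\alpha)/\Gamma(x)\sim x^\alpha$ as $x\to\infty$,

$$n\,\pi(h,l)\sim\frac{n\cdot i^{\,q/2-1}\,j^{\,p/2-1}\,n^{-(d-1)/2}}{B(q/2,p/2)}\longrightarrow\frac{y^{q/2-1}(1-y)^{p/2-1}}{B(q/2,p/2)} .$$

By Scheffé's lemma, the law that puts mass $\pi(h,n-h)$ at $h/n$ converges weakly to the law in (3.1).

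### 5.3. Examples

Assume the hypotheses of Theorem 3.2.

*One arm.* Formula (3.3) reduces to Sparre Andersen's law
$$P\{A_n=h\}=4^{-n}\binom{2h}h\binom{2n-2h}{n-h}.$$

*The leader.* For $p=1$, the probability that no arm becomes positive during $n\ge d-1$ steps is

$$P\{A_n=0\}=\frac{\Gamma\big(\frac{d+1}2\big)\,\Gamma\big(n+1-\frac d2\big)}{\sqrt\pi\;n!}.$$

For two arms this equals $1/(2n)$.

*The middle of three.* For $p=q=2$ and $n\ge1$,

$$P\{A_n=h\}=\frac1n\quad(0<h<n),\qquad P\{A_n=0\}=P\{A_n=n\}=\frac1{2n}.$$

### 5.4. Brownian arms

Let $X$ be a Brownian motion. By Theorem 5.1 of [10], the sum $S_t=\sum_kX^k_{T_k(t)}$ is also a Brownian motion. The paths are continuous, so the proof of Theorem 4.3 shows that for almost every $t$, there are $p-1$ arms at the running maximum of $Y$ and $q-1$ at its running minimum. Consequently

$$Y(t)=S_t+(1-p)\sup_{u\le t}Y(u)+(1-q)\inf_{u\le t}Y(u),\qquad t\ge0.$$

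Thus $Y$ is a doubly perturbed Brownian motion, and (3.1) is its occupation law from [4, 5]. That result is not used in our proofs.

## 6. Proof of the discrete law

A *signed permutation* $g$ is a list of the indices $1,\dots,n$ in some order, each carrying a sign. For $x\in(0,\infty)^n$, let $gx$ be the corresponding list of the numbers $\pm x_1,\dots,\pm x_n$.

**PROPOSITION 6.1.** *For each $h$, the number of signed permutations $g$ with $A_n(gx)=h$ is the same for all generic $x\in(0,\infty)^n$.*

PROOF. *Reduction to one hyperplane.* Each $W_m(gx)$ is continuous in $x$, and at every $x$ it is a nonempty signed sum of distinct coordinates. Hence $A_n(gx)$ is constant on each connected component of the set of generic points. That set is the complement of finitely many hyperplanes, and any two of its components are joined by a segment that crosses the hyperplanes one at a time.

It therefore suffices to compare the two sides of a point $x^\circ$ that lies on exactly one hyperplane $\{\lambda=0\}$. Here $\lambda$ is a linear form with coefficients in $\{-1,0,1\}$, and $\pm\lambda$ are the only nonempty signed sums that vanish at $x^\circ$. Let $R$ be the set of indices that occur in $\lambda$.

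*Critical permutations.* Call $g$ *critical* if $W_m(gx^\circ)=0$ for some $m$. If $g$ is not critical, then $A_n(gx)$ is constant near $x^\circ$.

Suppose that $g$ is critical, and let $k$ be the arm that receives step $m$. The indices dealt to arm $k$ up to time $m$ must be exactly those in $R$. So $m$ is the last time at which an index of $R$ is dealt, and in particular $m$ is unique.

Before step $m$, two arms can be tied only if neither has moved. Any other tie would give a vanishing signed sum that omits the index dealt at time $m$. Hence, for $x$ near $x^\circ$, the first $m$ steps go to the same arms as they do at $x^\circ$. It follows that $W_m(gx)=\epsilon(g)\lambda(x)$ for some sign $\epsilon(g)$, and that

$$A_n(gx)=A_n(gx^\circ)+1_{\{\epsilon(g)\lambda(x)>0\}} .$$

The proposition will follow once we find an involution $g\mapsto\tilde g$ of the critical permutations such that

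$$A_n(\tilde gx^\circ)=A_n(gx^\circ),\qquad\epsilon(\tilde g)=-\epsilon(g). \tag{6.1}$$

*Reversing the loop.* Deal $gx^\circ$, and record for each arm the list of signed indices that it receives during the first $m$ steps. Arm $k$ traces a loop $y_0,y_1,\dots,y_\nu$ with $y_0=y_\nu=0$. Reverse its list and change all the signs in it, so that it traces $y_\nu,y_{\nu-1},\dots,y_0$ instead. Leave the other lists alone, and continue every path as a constant after its list ends. We compare the rank rule of Section 4.2 on the old paths with the same rule on the new ones.

Two different arms have no value in common other than $0$, since the only vanishing sums involve the steps of arm $k$ alone. Subtract $j\eta$ from the path of arm $j$, for each $j$, where $\eta>0$ is small. The rank rule is unaffected, for both the old and the new paths, because ties are broken by label. After this shift the paths have disjoint ranges, so they are separated.

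By Lemma 4.2, the counts $c(m-1)$ and $c(m)$ are balanced for the old paths. Their $k$th coordinates are $\nu-1$ and $\nu$. For either point, the interval in Lemma 4.2 contains the whole loop, since arm $k$ has been active at each of $y_0,\dots,y_{\nu-1}$. Moreover, at times $\nu-1$ and $\nu$ the envelopes of arm $k$ are the maximum and minimum of the whole loop, in whichever direction it is traced. Thus (B1) and (B2) remain true after the reversal.

By Lemmas 4.1 and 4.2, the rank rule on the new paths has these same counts at times $m-1$ and $m$. Its first $m$ steps therefore use up exactly the new lists, and step $m$ closes the reversed loop.

Let $\tilde g$ consist of the signed indices in the order in which they are used in this way, followed by the last $n-m$ entries of $g$. Dealing $\tilde gx^\circ$ reproduces the run just described. So $\tilde g$ is critical, with the same $m$ and $k$. All the signs in the loop have changed, so $\epsilon(\tilde g)=-\epsilon(g)$.

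The numbers $W_1,\dots,W_m$ are merely rearranged. The states at time $m$ are unchanged, and hence so are $W_{m+1},\dots,W_n$. This proves (6.1). Finally, a second reversal restores the original lists, and with them $g$. □

PROOF OF THEOREM 3.2. Averaging over signed permutations, we may assume that $\xi=gx$, where $x$ is fixed and generic and $g$ is uniformly distributed. By Proposition 6.1, the law of $A_n$ does not depend on $x$. We show that the laws of $(A_n,n-A_n)$, $n\ge0$, evolve according to (5.1). Lemma 5.1 then gives the theorem.

We first count the signs of $Y_0,\dots,Y_n$ when $A_n=h$ and $n-A_n=l$. The states taken by the arms up to time $n$ are the $d$ initial zeros together with $W_1,\dots,W_n$. Removing the current states of the $d-1$ inactive arms from this list leaves exactly $Y_0,\dots,Y_n$. So $h$ equals the number of positive $Y_m$ plus the number of positive inactive arms.

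By Lemma 4.2, the lower inactive arms are not positive. By the same lemma, all $p-1$ upper ones are positive if some $Y_m$ is positive. Hence exactly $i=(h-p+1)^+$ of $Y_0,\dots,Y_n$ are positive. Likewise exactly $j$ are negative, and the remaining $z$ are zero.

Now append to $x$ a small coordinate $\eta>0$; the resulting vector is still generic. A uniform signed permutation of $(x,\eta)$ is obtained from $gx$ by inserting $\pm\eta$ after step $m$. Here the sign and $m\in\{0,\dots,n\}$ are uniform, and independent of each other and of $g$.

When $\eta=0$, the inserted step changes no state. By continuity, for small $\eta$ the values $W$ of the original $n$ steps keep their signs. The inserted step contributes the value $Y_m\pm\eta$. Given $g$, this value is positive with probability

$$\frac{i+z/2}{n+1}.$$

This is the transition rule (5.1). □

## 7. Proofs of the beta law and its converse

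Let $X$ be regular, and let $T$ be the strategy of Theorem 4.3. Since $\sum_kdT_k=dt$, condition (2.1) gives

$$A(t)=\sum_{k=1}^d\int_0^{T_k(t)}1_{\{X^k_u>0\}}\,du. \tag{7.1}$$

PROOF OF THEOREM 3.1. The process $X$ is regular, so Theorem 4.3 gives existence and uniqueness.

Fix $t>0$, put $\delta=t/n$, and consider the rank rule that defines $T^\delta$. At each step it uses an increment that is independent of everything observed so far. The successive steps are thus independent, each with the law of $X_\delta$; this is the discrete form of Theorem 5.1 of [10]. That law is symmetric and has no atoms, so Theorem 3.2 applies. By Section 5.2, $A_n/n$ converges in distribution to the law in (3.1).

On the other hand,

$$\frac tn\,A_n=\sum_{k=1}^d\int_0^{T^\delta_k(t)}1\big\{X^k_{\delta\lceil u/\delta\rceil}>0\big\}\,du .$$

The upper limits converge to $T_k(t)$ by Theorem 4.3. The integrands converge almost everywhere to $1_{\{X^k_u>0\}}$, by right-continuity and (4.2). In view of (7.1), $A_n/n\to A(t)/t$ almost surely, and (3.1) follows. □

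PROOF OF THEOREM 3.3. Here $p=1$ and $q=d$, so (B2) requires $D$ to contain every arm. Put $\tau_k(a)=\inf\{v:\underline X^k_v\le a\}$.

Let $u$ satisfy (4.2) for arm $1$, and set $a=\underline X^1_u$. If $\tau_2(a),\dots,\tau_d(a)$ are finite, then the point $(u,\tau_2(a),\dots,\tau_d(a))$ is balanced, with $b$ the largest of the upper envelopes at that point. Hence $T_1(t)=u$ at time $t=u+\sum_{k\ge2}\tau_k(a)$.

Conversely, suppose that $T_1(t)=u$ for some $t$. By (B1), (B2) and (4.2), the interval of $T(t)$ has lower endpoint $a$, and so all the $\tau_k(a)$ are finite. For all but countably many $u$, there is at most one such $t$. A change of variables therefore gives

$$\int_0^\infty e^{-\beta t}\,1\big\{X^1_{T_1(t)}>0\big\}\,dT_1(t)=\int_0^\infty e^{-\beta u}\,1_{\{X^1_u>0\}}\prod_{k=2}^d e^{-\beta\tau_k(\underline X^1_u)}\,du. \tag{7.2}$$

Let $\zeta$ be an independent exponential time of rate $\beta$, and put $I=-\underline X_\zeta$ and $M=X_\zeta-\underline X_\zeta$. By the Wiener–Hopf factorization, $I$ and $M$ are independent ([2], Theorem VI.5). The function

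$$F(y)=P\{I\ge y\}=E\,e^{-\beta\tau_1(-y)},\qquad y\ge0,$$

is continuous, because the lower envelope has no atoms. Let $I_1,\dots,I_d$ be independent copies of $I$, independent of $M$. Take expectations in (7.2) and add the equal contributions of the $d$ arms. This gives

$$E\int_0^\infty\beta e^{-\beta t}\,dA(t)=d\,E\big[1_{\{M>I\}}F(I)^{d-1}\big]=P\Big\{M>\min_kI_k\Big\}=1-E\,F(M)^d .$$

The hypothesis thus says that $E\,F(M)^d=1/(d+1)$ for all $d$. Hence $F(M)$ is uniform on $[0,1]$. Since

$$\{F(M)<F(y)\}\subset\{M>y\}\subset\{F(M)\le F(y)\},$$

we get $P\{M>y\}=F(y)$ for all $y\ge0$. So $M$ and $I$ have the same law, and $X_\zeta=M-I$ is symmetric.

The characteristic function of $X_\zeta$ is $\beta/(\beta+\psi(\theta))$, where $\psi$ is the Lévy exponent of $X$. Therefore $\psi$ is real, and $X$ is symmetric. □

## REFERENCES

[1] BERGER, Q. and BÉTHENCOURT, L. (2023). An application of Sparre Andersen's fluctuation theorem for exchangeable and sign-invariant random variables. arXiv:2304.09031.

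[2] BERTOIN, J. (1996). *Lévy Processes*. Cambridge Univ. Press.

[3] CARMONA, P., PETIT, F. and YOR, M. (1994). Some extensions of the arc sine law as partial consequences of the scaling property of Brownian motion. *Probab. Theory Related Fields* **100** 1–29.

[4] CARMONA, P., PETIT, F. and YOR, M. (1998). Beta variables as times spent in $[0,\infty[$ by certain perturbed Brownian motions. *J. London Math. Soc.* (2) **58** 239–256.

[5] CHAUMONT, L. and DONEY, R. A. (2000). Some calculations for doubly perturbed Brownian motion. *Stochastic Process. Appl.* **85** 61–74.

[6] DIACONIS, P. and FULTON, W. (1991). A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino* **49** 95–119.

[7] GETOOR, R. K. and SHARPE, M. J. (1994). On the arc-sine laws for Lévy processes. *J. Appl. Probab.* **31** 76–89.

[8] HOBBY, C. and PYKE, R. (1963). Combinatorial results in fluctuation theory. *Ann. Math. Statist.* **34** 1233–1242.

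[9] JACKA, S., WARREN, J. and WINDRIDGE, P. (2011). Minimizing the time to a decision. *Ann. Appl. Probab.* **21** 1795–1826.

[10] KASPI, H. and MANDELBAUM, A. (1995). Lévy bandits: Multi-armed bandits driven by Lévy processes. *Ann. Appl. Probab.* **5** 541–565.

[11] LÉVY, P. (1939). Sur certains processus stochastiques homogènes. *Compositio Math.* **7** 283–339.

[12] MANDELBAUM, A. (1987). Continuous multi-armed bandits and multiparameter processes. *Ann. Probab.* **15** 1527–1556.

[13] PETIT, F. (1992). Quelques extensions de la loi de l'arcsinus. *C. R. Acad. Sci. Paris Sér. I Math.* **315** 855–858.

[14] SATO, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge Univ. Press.

[15] SPARRE ANDERSEN, E. (1953, 1954). On the fluctuations of sums of random variables I, II. *Math. Scand.* **1** 263–285; **2** 195–223.
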